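# Any Speed Advantage Suffices, at an Exponential Price: Team Size for Composed Tracking Constraints with Uncontrolled Leaders and Point Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marine multi-agent system may have to keep each of many leaders within the field of view, range and line of sight of at least one follower. Boolean composition turns this requirement into one nonsmooth barrier function, but does not tell us whether it can be enforced. We answer this question for uncontrolled leaders, assuming only that $k$ followers could meet the requirement, with a fixed margin, at each single instant. Agents are points in $\mathbb R^d$, $d\ge2$. Followers are velocity-controlled, are $1+\varepsilon$ times as fast as the leaders, and neither collide with other agents nor occlude them. For $k\ge3$, a safe causal controller whose team size is independent of the number of leaders and of the size of the area exists if and only if $\varepsilon>0$. For a fixed dimension and sensor, the least such size is $\exp\Theta(k(1+1/\varepsilon))$. The controller draws its maneuvers from a finite library and confines them to a rounded convex hull of the leaders. The matching lower bound shows that leaving such a region can be punished, and that followers inside it must anticipate a long sequence of turns.

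## I. Introduction

A marine multi-agent system (MAS) often contains task vehicles, called leaders here, and support vehicles, called followers, which observe them or relay their data. A follower can serve a leader only under field-of-view (FOV), range and line-of-sight (LOS) constraints. Leaders that travel together can share a follower. As groups split and merge, however, a follower freed in one place may be needed in another before it can get there.

Yang, Manzie and Pu [1] encode the requirement that some follower tracks a leader as a nonsmooth control barrier function (NCBF), using the Boolean composition of [2]. They guarantee safety when a quadratic program is feasible throughout the safe set. Feasibility holds in their case study because every agent, including the leader, can be ordered to stop. This argument is unavailable when the leaders follow their own plans. Other composition methods [3]–[5] give smoother barriers and counting specifications, but also rely on feasibility conditions. What a designer can readily check is an analogue of the nonemptiness assumption of [1]: at each instant, $k$ well-placed followers would be enough.

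The gap between instantaneous and persistent coverage has been studied in mobile facility location [6]. Two facilities of bounded speed can approximate the best two centers of moving clients [7]. For $k\ge3$, no approximation factor is possible with $k$ facilities of bounded speed [8], although continuous motion of unbounded speed achieves a factor of two [9]. Temporal clustering [10], [11] works offline and compares with an optimum that already obeys a movement limit. Bounds exponential in $k$ are known for chasing small sets [12], which concerns the distance traveled by a single agent. These results do not say how many additional followers close the gap, or how fast they must be.

Our objective is to determine both. We consider point agents in $\mathbb R^d$ and velocity-controlled followers that are $s$ times as fast as the leaders. The team must work for any number of leaders and in an area of any size. The contributions are as follows.

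- For every $s>1$, we construct a safe causal controller with at most $\nu\exp(C_d\,ks/(s-1))$ followers, where $\nu$ depends only on the sensor and the margin. Collisions involving followers and occlusion by followers are not modeled.
- For $d\ge2$ and $k\ge3$, we prove that no team suffices if $s\le1$, and that $\exp(c\,ks/(s-1))$ followers are necessary if $s>1$. This holds already in open water. In particular, a task that three followers can perform at every instant needs a team exponential in $1/(s-1)$.

**Notation:** The norm is Euclidean, $B(x,\rho)$ is the closed ball of radius $\rho$, and $x_+=\max\{x,0\}$. A power of two may have a negative exponent. For an interval $J$, we write $\operatorname{rms}_J f=(|J|^{-1}\int_J\|f\|^2)^{1/2}$. The letter $C$ denotes constants that depend only on $d$. Statements about derivatives hold almost everywhere.

## II. Preliminaries

This section recalls the composition rule and the one external theorem used in the proofs.

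### A. Boolean Composition

Following [2], a constraint is a function that must stay nonnegative. Conjunction and disjunction are represented by
$$h_1\wedge h_2=\min\{h_1,h_2\},\qquad h_1\vee h_2=\max\{h_1,h_2\}.$$
A locally Lipschitz composite function is a *candidate* NCBF if its safe set is nonempty. It is *valid* if a controller keeps that set invariant. Our lower bound concerns all causal controllers, so it also limits those obtained from any tightening or smoothing of the composite function.

### B. Covering Numbers of Curves

**Lemma 1 (Birman and Solomjak [13]).** *For $q\ge1$, the absolutely continuous curves $f:[0,1]\to\mathbb R^d$ with $\|f(0)\|+\operatorname{rms}_{[0,1]}f'\le q$ can be covered by at most $e^{Cq}$ balls of radius one in the supremum norm.*

This is the entropy bound for the Sobolev space $W^1_2$ in the uniform norm, after rescaling.

## III. Problem Statement

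There are $M$ uncontrolled leaders with $1$-Lipschitz positions $p^j:[0,\infty)\to\mathbb R^d$. Each of $N$ followers has a position $y^i\in\mathbb R^d$ with
$$\dot y^i=u^i,\qquad \|u^i\|\le s,$$
and an attitude $\omega^i$ in a compact metric space $\Omega$. A follower can hold its attitude while translating. Our controller keeps attitudes constant, whereas our lower bound lets them change arbitrarily. Poses are measured in the maximum metric on $\mathbb R^d\times\Omega$. Agents are points and may coincide.

### A. Tracking Constraints

A follower in pose $(y,\omega)$ tracks leader $j$ at time $t$ if $h^j(t,y,\omega)\ge0$. The function $h^j$ may combine FOV and range constraints with LOS constraints due to obstacles and uncontrolled vehicles. A *mission* is a family $(p^j,h^j)_{j\le M}$. Imposing the tracking clause of [1] for every leader gives
$$h_g(t)=\bigwedge_{j=1}^M\ \bigvee_{i=1}^N h^j\bigl(t,y^i(t),\omega^i(t)\bigr).\tag{1}$$
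Fix a range $r>0$ and a margin $\mu>0$.

**Assumption 1.** If $h^j(t,y,\omega)\ge0$, then $\|y-p^j(t)\|\le r$.

**Definition 1.** A pose is *robust* for leader $j$ at time $t$ if every pose within distance $\mu$ of it tracks that leader. A mission is *$k$-satisfiable* if, at each time, some set of at most $k$ poses contains a robust pose for every leader.

These sets of poses need not vary continuously. Let $\nu$ be the least size of a $\mu$-net of $[0,r]^d\times\Omega$. The next assumption is used only for the lower bound. It says that the sensor works in open water.

**Assumption 2.** A function $h$ on $\mathbb R^d\times\Omega$ is given that is nonnegative on some ball of radius $\mu$ and satisfies $h(y,\omega)<0$ for $\|y\|>r$.

An *open-water mission* has $h^j(t,y,\omega)=h(y-p^j(t),\omega)$. Such a mission is $k$-satisfiable if the leaders always occupy at most $k$ distinct points.

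### B. Control Objective

A *causal controller* assigns follower trajectories to each mission so that their restriction to $[0,t]$ depends only on the mission restricted to $[0,t]$. In particular, it may choose the initial poses from the initial data. It is *safe* for a mission if $h_g(t)\ge0$ for all $t\ge0$.

**Problem 1.** Find the least $N=N^*(k,s)$ such that, for every $M$, some causal controller with $N$ followers is safe for all $k$-satisfiable missions with $M$ leaders that obey Assumption 1. Set $N^*=\infty$ if there is no such $N$.

## IV. Main Results

Sections IV-A to IV-C construct the controller, and Section IV-D proves the lower bound. For the construction, let $s>1$ and put
$$\eta=\frac{\min\{s-1,1\}}{100},\qquad W=\frac{100}{\eta}.$$

### A. A Region from Which Followers Can Be Recalled

A *cell* consists of a nonempty set $S$ of leaders, a reference leader $a\in S$ and a start time $t_{\rm in}$. We write $a(t)$ and $w(t)$ for the positions of leaders $a$ and $w$. The *size* and the *clock* of the cell are
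$$D(t)=r+\max_{j,j'\in S}\|p^j(t)-p^{j'}(t)\|,\qquad \tau(t)=\int_{t_{\rm in}}^t\frac{du}{D(u)}.$$
The size is $2$-Lipschitz. Hence $\tau(t)\to\infty$ as $t\to\infty$, and
$$|\log D(t)-\log D(t')|\le2|\tau(t)-\tau(t')|.\tag{2}$$

For a probability vector $\lambda$ on $S$, define
$$m_\lambda=\sum_j\lambda_jp^j,\qquad \sigma_\lambda^2=\sum_j\lambda_j\|p^j-m_\lambda\|^2,\qquad L_\lambda=\sqrt{\sigma_\lambda^2+\eta D^2}.$$
The *haven* of the cell is the rounded convex hull
$$H(t)=\bigcup_\lambda B\bigl(m_\lambda(t),\sqrt\eta\,L_\lambda(t)\bigr).$$

A center of mass is never faster than the leaders, a fact used in [6]. The next lemma shows that a speed margin of order $\eta$ buys clearance of order $\sqrt\eta\,\sigma_\lambda$ around it. Part (b) plays the role of a backup controller [14].

**Lemma 2.**

*(a) The haven is compact, convex and continuous in $t$. It contains the ball of radius $\eta D(t)$ around each leader in $S$, and it contains the haven of every nonempty subset of $S$.*

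*(b) A follower in the haven can be causally recalled to $a$ in $1/\eta$ units of clock. During the recall it stays in the haven and has speed at most $1+5\eta$.*

*Proof.* The center $m_\lambda$ is affine in $\lambda$. The variance $\sigma_\lambda^2$ is concave in $\lambda$, and so is $L_\lambda$. This gives convexity. The other claims in (a) follow from the definition.

Suppose the recall starts at time $t_1$. Choose $\lambda$ and a vector $z$ with $\|z\|\le1$ such that the curve $x(t)=m_\lambda(t)+\sqrt\eta L_\lambda(t)z$ passes through the follower at $t_1$. Since $\sigma_\lambda$ is a weighted Euclidean norm of $(p^j-m_\lambda)_j$,
$$\|\dot m_\lambda\|^2+\dot\sigma_\lambda^2\le\|\dot m_\lambda\|^2+\sum_j\lambda_j\|\dot p^j-\dot m_\lambda\|^2=\sum_j\lambda_j\|\dot p^j\|^2\le1.$$
The Cauchy–Schwarz inequality now gives
$$\|\dot x\|\le\|\dot m_\lambda\|+\sqrt\eta\,|\dot\sigma_\lambda|+2\eta\le\sqrt{1+\eta}+2\eta\le1+3\eta.$$
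Put $\chi=1-\eta(\tau(t)-\tau(t_1))$, and move along $(1-\chi)a+\chi x$ until $\chi=0$. This curve lies in $H(t)$ by convexity. Since $\|x-a\|\le2D$ and $|\dot\chi|=\eta/D$, its speed is at most $1+5\eta$. ∎

### B. A Finite Library of Transfer Maneuvers

We next move a follower from $a$ to another leader, at first with knowledge of the future. Where the leaders move nearly straight, the transfer is slow but easy to describe. Where they turn, it is harder to describe, but cutting corners makes it faster. The next lemma balances these effects.

**Lemma 3.** *Let $w\in S$ and $\tau(t^*)\ge W$. There are times $t_n<\dots<t_0=t^*$, positive integers $q_i$, vectors $v_i$ and a curve $y$ on $[t_n,t^*]$ with the properties below. Here $0\le i<n$, $I_i=[t_{i+1},t_i]$, $T_i=|I_i|$, $J_0=I_0$, and $J_i=I_i\cup I_{i-1}$ for $i\ge1$.*

*(a) We have $y(t_n)=a(t_n)$, $y(t^*)=w(t^*)$, $\|\dot y\|\le1+\eta$ and $\tau(t^*)-\tau(t_n)\le W/2$.*

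*(b) Each $T_i$ is a power of two, and consecutive ones have ratio $\tfrac12$, $1$ or $2$. For $t\in I_i$,*
$$\frac{\sqrt\eta\,D(t)}{37}\le T_i\le\frac{D(t)}{13},\qquad B\bigl(y(t),10\sqrt\eta\,T_i\bigr)\subset H(t).$$

*(c) We have $\operatorname{rms}_{J_i}(\dot y-v_i)\le8\sqrt\eta\,q_i$ and $\sum_iq_i\le1600/\eta$.*

*Proof.* **Coordinates.** For $\theta\in[0,1]$, put
$$\psi(\theta)=\sqrt{\theta(1-\theta)+\eta},\qquad \xi=\int_0^\theta\frac{du}{\psi(u)}.$$
Then $\xi$ ranges over an interval $[0,\Xi]$ with $\Xi\le\pi$, and $\theta$ is a $1$-Lipschitz function of $\xi$. With $\rho=\|w-a\|\le D$, define
$$c(t,\xi)=(1-\theta)a+\theta w,\qquad L(t,\xi)=\sqrt{\theta(1-\theta)\rho^2+\eta D^2}.$$
The ball $B(c,\sqrt\eta L)$ lies in the haven, and $\sqrt\eta D\le L\le D$. Using $\psi\rho\le L$, we obtain
$$\|\partial_\xi c\|\le L,\qquad |\partial_tL|\le2,\qquad |\partial_\xi\log L|\le\frac1{2\psi}\le\frac1{2\sqrt\eta}.\tag{3}$$

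**Backward construction.** Start from $t_0=t^*$ and $\xi_0=\Xi$. Given $(t_i,\xi_i)$, let $\theta_i$ correspond to $\xi_i$ and put $L_i=L(t_i,\xi_i)$. Let $T_i$ be the power of two in $(L_i/32,L_i/16]$, and set $t_{i+1}=t_i-T_i$. Define
$$\alpha_i=(1-\theta_i-\sqrt\eta)_+,\qquad \beta_i=(\theta_i-\sqrt\eta)_+,\qquad b_i=\alpha_i\dot a+\beta_i\dot w.$$
Let $v_i$ be the mean of $b_i$ over $J_i$, and let $\phi_i=\operatorname{rms}_{J_i}(b_i-v_i)$. Since $\|b_i\|\le\alpha_i+\beta_i\le1$, we have $\phi_i\le1$ and
$$\phi_i^2\le(\alpha_i+\beta_i)^2-\|v_i\|^2\le2(\alpha_i+\beta_i-\|v_i\|).\tag{4}$$
Set
$$\Delta_i=\frac{\eta+\sqrt\eta\,\phi_i}{200}\le\frac{\sqrt\eta}{100},\qquad \xi_{i+1}=(\xi_i-\Delta_i)_+,\qquad q_i=\left\lceil1+\frac{\phi_i}{\sqrt\eta}\right\rceil.$$
Stop at the first $n$ with $\xi_n=0$, and interpolate $\xi(t)$ linearly on each $I_i$.

By (3), $L(t,\xi(t))/L_i\in[0.87,1.14]$ on $I_i$. Hence
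$$13T_i\le L(t,\xi(t))\le37T_i\qquad(t\in I_i),\tag{5}$$
and the claims about $T_i$ in (b) follow. Each step uses at most $1/13$ unit of clock. Since $\Delta_i\ge\eta/200$, there are at most $630/\eta$ steps. The construction therefore uses less than $W/2$ units of clock and never reaches $t_{\rm in}$. Also $\sum_i\Delta_i<4$ and $q_i\le400\Delta_i/\eta$, which gives the bound on $\sum_iq_i$.

**Cutting corners.** Put $\kappa_i=\frac12\min\{1,\sqrt\eta/\phi_i\}$, with $\kappa_i=\frac12$ if $\phi_i=0$. Define
$$x_i(t)=\kappa_i\int_{t_{i+1}}^t(v_i-b_i(u))\,du\qquad(t\in J_i).$$
This function vanishes at both ends of $J_i$, and we extend it by zero. Let
$$y(t)=c(t,\xi(t))+\sum_ix_i(t).$$
The endpoints of $y$ are as claimed. On $I_i$, only $x_i$ and, if it exists, $x_{i+1}$ can be nonzero. Each has norm at most $\kappa_j\phi_j|J_j|\le\frac32\sqrt\eta T_i$. Together with (5), this proves the inclusion in (b).

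On $J_j$ we have $|\theta-\theta_j|\le\sqrt\eta$, so
$$0\le1-\theta-\alpha_j\le2\sqrt\eta,\qquad 0\le\theta-\beta_j\le2\sqrt\eta.\tag{6}$$
On $I_i$, with sums over the at most two active indices,
$$\dot y=\Bigl(1-\theta-\sum_j\kappa_j\alpha_j\Bigr)\dot a+\Bigl(\theta-\sum_j\kappa_j\beta_j\Bigr)\dot w+\sum_j\kappa_jv_j+\dot\xi\,\partial_\xi c.$$
The first two coefficients are nonnegative by (6). The last term has norm at most $37\Delta_i$ by (3) and (5). Using (4), we get
$$\|\dot y\|\le1-\tfrac12\kappa_i\phi_i^2+37\Delta_i\le1-\tfrac14\min\{\phi_i^2,\sqrt\eta\phi_i\}+\tfrac14(\eta+\sqrt\eta\phi_i).$$
The minimum is at least $\sqrt\eta\phi_i-\eta$, so $\|\dot y\|\le1+\eta/2$. This completes (a).

Finally, on $J_i$,
$$\dot y-v_i=(b_i-v_i)+\bigl[(1-\theta-\alpha_i)\dot a+(\theta-\beta_i)\dot w\bigr]+\dot\xi\,\partial_\xi c+\sum_{|j-i|\le1}\dot x_j.$$
The first three terms have rms at most $\phi_i$, $4\sqrt\eta$ and $\sqrt\eta$. Each $\dot x_j$ has rms at most $\sqrt\eta$ over $J_i$, because $\kappa_j\phi_j\le\sqrt\eta/2$ and $|J_j|\le3|J_i|$. The total is at most $\phi_i+8\sqrt\eta\le8\sqrt\eta q_i$. ∎

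We now replace knowledge of the future by a finite list of guesses. Counting open-loop inputs in this way is in the spirit of invariance entropy [15]. Let $U(t)$ be the power of two in $(D(t)/2,D(t)]$. To *fly* a curve $g$ from time $t'$ means to follow
$$\tilde y(t)=a(t')+U\,g\bigl((t-t')/U\bigr),\qquad U=U(t').$$

**Lemma 4.** *Let $0<\gamma\le1$ and $\zeta=\gamma e^{-3W}$. There is a set $\mathcal G_\gamma$ of at most $\gamma^{-d}e^{C/\eta}$ curves $g:[0,\infty)\to\mathbb R^d$, each $(1+\eta)$-Lipschitz with $g(0)=0$, with the following property.*

*For every cell, every $w\in S$ and every $t^*$ with $\tau(t^*)\ge W$, there are $g\in\mathcal G_\gamma$ and a time $t'$ with $\tau(t')\in\zeta\mathbb Z\cap[\tau(t^*)-W,\tau(t^*)]$ such that the flight of $g$ from $t'$ stays in the interior of the haven on $[t',t^*]$ and satisfies*
$$\|\tilde y(t^*)-w(t^*)\|\le\gamma D(t^*).$$

*Proof.* Take $y$ from Lemma 3, and let $t'\le t_n$ be the last time with $\tau(t')\in\zeta\mathbb Z$. By (2), $D$ varies by a factor of at most $e^{2W}$ on $[t',t^*]$. Hence
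$$t_n-t'\le\gamma e^{-W}\min_{[t',t^*]}D.\tag{7}$$
Normalize $y$ to $g_y(u)=(y(t_n+Uu)-y(t_n))/U$, and extend $g_y$ as a constant after its end. We give $g_y$ a signature with three parts.

**Durations.** The first part is the list of pairs $(T_i/U,q_i)$. There are at most $C\log(1/\eta)$ choices for $T_{n-1}/U$ and three for each further duration. The $q_i$ are positive integers with sum at most $1600/\eta$. There are thus at most $e^{C/\eta}$ lists.

**Shape.** The second part specifies functions $z_i$ with $\|y-z_i\|\le\sqrt\eta T_i$ on $I_i$. They are chosen in the order $i=n-1,\dots,0$ and recorded in the normalized coordinates. For the first one, apply Lemma 1 with $q=2/\sqrt\eta$ to
$$u\mapsto\frac{y(t_n+uT_{n-1})-y(t_n)}{\sqrt\eta\,T_{n-1}}.$$

Given $z_i$ with $i\ge1$, let $\ell$ be the affine function that agrees with $z_i$ at the ends of $I_i$. Its slope is within $2\sqrt\eta$ of the mean of $\dot y$ on $I_i$. By Lemma 3(c), that mean is within $C\sqrt\eta q_i$ of $v_i$. Lemma 3(c) also covers $I_{i-1}\subset J_i$, so
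$$f(u)=\frac{(y-\ell)(t_i+uT_{i-1})}{\sqrt\eta\,T_{i-1}}$$
satisfies $\|f(0)\|+\operatorname{rms}_{[0,1]}f'\le Cq_i$. Lemma 1 gives a choice of $z_{i-1}$ from a list of at most $e^{Cq_i}$ functions. For a given first part, there are therefore at most $e^{C/\eta}$ shapes.

**Endpoint.** The endpoint of $g_y$ has norm at most $4We^{2W}$. The third part records which cube contains it in a fixed grid of cubes of diameter $\zeta$. There are at most $\gamma^{-d}e^{C/\eta}$ choices.

For each signature that occurs in some cell of some mission, put one curve with that signature into $\mathcal G_\gamma$. Let $g$ be the representative of $g_y$. The two curves have the same breakpoints, and they differ by at most $2\sqrt\eta T_i/U$ on piece $i$. Hence, for $t\in I_i$,
$$\|\tilde y(t)-y(t)\|\le3(t_n-t')+2\sqrt\eta T_i\le3\sqrt\eta T_i.$$
The last step uses (7) and $\sqrt\eta T_i\ge\eta D(t)/37$. On $[t',t_n]$ we have $\|\tilde y-a\|\le3(t_n-t')<\eta D$. By Lemmas 2(a) and 3(b), the flight stays in the interior of the haven. Its error at $t^*$ is at most $3(t_n-t')+\zeta U\le\gamma D(t^*)$. ∎

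### C. Safe Control Design through Nested Cells

Each flight carries a package of followers. A package that reaches a leader starts a new cell around it. Put
$$\Lambda=200e^{4W},\qquad R_k=8\Lambda^kr.$$
Call a set of leaders *$k$-grouped* at a given time if no $k+1$ of them are pairwise more than $2r$ apart.

**Lemma 5.** *There is a constant $K\le e^{C/\eta}$ such that, for each $k\ge1$, every cell has a causal controller with $N_k\le K^{k-1}$ followers and the following properties.*

*(a) The followers start at $a$, stay in the haven and have speed at most $1+5\eta$.*

*(b) If $S$ is $k$-grouped throughout $[t_{\rm in},t]$ and $\tau(t)\ge2W$, then every leader in $S$ is within $R_k$ of a follower at time $t$.*

*Proof.* We use induction on $k$. One follower always stays at $a$. This settles $k=1$, and it proves (b) whenever $D(t)\le R_k$.

**The controller.** For $1\le i<k$, put
$$\delta_i=\Lambda^{1-i}/200,\qquad \gamma_i=\eta\delta_i,\qquad \zeta_i=\gamma_ie^{-3W}.$$
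We schedule one *sortie of type $i$* for each choice of an arrival clock $\tau^*\in\delta_i\mathbb Z$ with $\tau^*\ge W$, a departure clock in $\zeta_i\mathbb Z\cap[\tau^*-W,\tau^*]$, and a curve $g\in\mathcal G_{\gamma_i}$. It is carried out by a package of $N_{k-i}$ followers, which rests at $a$ when idle.

1. At the departure clock, the package starts to fly $g$. If it touches the boundary of the haven, it is recalled and the sortie ends.
2. At the time $t^*$ with $\tau(t^*)=\tau^*$, it selects a nearest leader $a'\in S$. If $a'$ is farther away than $\gamma_iD(t^*)$, the package is recalled and the sortie ends. Otherwise it copies the velocity of $a'$ and shrinks its offset from $a'$ at rate $2\eta$.
3. On reaching $a'$, it starts the controller for $k-i$ in a new cell with reference $a'$. This cell consists of the leaders of $S$ that were within $20\delta_iD(t^*)$ of $a'$ at time $t^*$.
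4. At clock $\tau^*+2\delta_i$ of the original cell, the new cell is terminated and all its followers are recalled to $a$.

These rules are causal. In step 2, the offset stays at most $\eta D(t)$, because $D$ is $2$-Lipschitz. In step 3, the new haven lies in the old one. Thus (a) follows from Lemma 2 and the induction hypothesis.

**Counting followers.** A sortie takes place within the clock interval $[\tau^*-W,\tau^*+2\delta_i+1/\eta]$, whose length is less than $2W$. Its package can then be reused. The number of packages of type $i$ is therefore at most
$$\lceil2W/\delta_i\rceil\,(W/\zeta_i+1)\,|\mathcal G_{\gamma_i}|\le e^{C/\eta}\Lambda^{(d+2)i}\le K_0^{\,i},$$
where $K_0=e^{C/\eta}$ does not depend on $i$ or $k$. With $K=3K_0$,
$$N_k\le1+\sum_{i=1}^{k-1}K_0^{\,i}K^{k-i-1}\le1+\tfrac12K^{k-1}\le K^{k-1}.$$

**Coverage.** Fix $t$ as in (b) with $D(t)>R_k$, and fix $w\in S$. At time $t$, choose leaders successively, each farthest from those already chosen, as in [16]. Let $\rho_j$ be the largest distance of a leader from the first $j$ choices. The first $j+1$ choices are pairwise at least $\rho_j$ apart. We have $\rho_1\ge D(t)/4$ and $\rho_k\le2r$.

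Let $i\ge1$ be least with $\rho_{i+1}<\Lambda^{-i}D(t)/4$. Then $i<k$. With $G=\delta_iD(t)$,
$$\rho_i\ge50G,\qquad \rho_{i+1}<50G/\Lambda,\qquad r\le50G/\Lambda.$$
Assigning each leader to the nearest of the first $i+1$ choices divides $S$ into $i+1$ parts. Each has diameter at most $100G/\Lambda$ at time $t$.

Choose $t^*$ with $\tau(t^*)\in\delta_i\mathbb Z$ and $\delta_i\le\tau(t)-\tau(t^*)<2\delta_i$. By (2), $D/D(t)\in[0.98,1.025]$ on $[t^*,t]$, so
$$0.98G\le t-t^*\le2.05G.$$
Throughout $[t^*,t]$, leaders in one part are therefore within $5G$ of each other. Leaders in different parts are at least $45G>2r$ apart. In particular, each part is $(k-i)$-grouped on this interval, since one leader from each of the other $i$ parts can be added to any of its separated subsets.

By Lemma 4, some sortie of type $i$ arrives within $\gamma_iD(t^*)$ of $w$ at time $t^*$. Its leader $a'$ belongs to the part of $w$, and its new cell consists exactly of that part. Step 2 takes at most $\delta_iD(t^*)/2\le0.52G$ units of time. At time $t$, the new cell is thus still active and has run for at least $0.45G$ units of time.

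The size of the new cell at time $t$ is at most $150G/\Lambda$. Its clock therefore reads at least
$$\int_0^{0.45G}\frac{du}{150G/\Lambda+2u}=\frac12\log\Bigl(1+\frac{0.9\Lambda}{150}\Bigr)\ge2W.$$
By induction, $w$ is within $R_{k-i}\le R_k$ of a follower. ∎

**Theorem 1.** *Let $d\ge1$, $k\ge1$ and $s>1$. For every number of leaders, there is a causal controller with at most*
$$\nu\exp\Bigl(C_d\,\frac{ks}{s-1}\Bigr)$$
*followers that is safe for all $k$-satisfiable missions obeying Assumption 1. The constant $C_d$ depends only on $d$, and the controller observes only the positions of the leaders.*

*Proof.* By Assumption 1, the leaders are always covered by $k$ balls of radius $r$, so they are $k$-grouped. Regard them as stationary before time $0$. Start the cell of all leaders at time $-2WD(0)$, and simulate the controller of Lemma 5. Call its followers *carriers*. For $t\ge0$ the clock is at least $2W$, so every leader is within $R_k$ of a carrier.

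Put $R=R_k+r$. Replace each carrier by a rigid formation of followers whose offsets and attitudes form a $\mu$-net of $[-R,R]^d\times\Omega$. This takes at most $\nu\lceil2R/r\rceil^d$ followers per carrier. Their speed is at most $1+5\eta\le s$.

At any time, each leader has a robust pose. Its position is within $r$ of the leader, and hence within $R$ of a carrier. Some member of that carrier's formation is within $\mu$ of the pose and so tracks the leader. Thus $h_g\ge0$.

The team has at most $\nu K^{k-1}\lceil2R/r\rceil^d\le\nu e^{Ck/\eta}$ members, and $1/\eta\le100s/(s-1)$. ∎

### D. A Matching Lower Bound

We work in the plane, with a fixed $s=1+\varepsilon>1$.

**Definition 2.** Property $E(k,N)$ holds if there are $M$ and $\delta>0$ for which $M$ leaders, starting at one point, have the following strategy against any $N$ followers of speed $s$. They observe the followers at finitely many times and always occupy at most $k$ points. Within one unit of time, they bring some leader to distance at least $\delta$ from all followers.

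Property $E(k,0)$ is trivial. The property is preserved when leaders are added or followers are removed. By scaling, the leaders can reach distance $\delta T$ within time $T$.

We will use the following *localization*. Suppose a sufficiently large group is at one point, with at most $N'$ followers at distance less than $\rho$. If $E(k',N')$ holds, the group can use its strategy against these followers with $T=\rho/(2+2s)$, while all other leaders stand still. The other followers remain at least $\rho/2$ away from every member of the group. Some leader therefore reaches distance $\min\{\delta T,\rho/2\}$ from the whole team.

**Lemma 6.**

*(a) For $k\ge2$, $E(k-1,\lfloor N/2\rfloor)$ implies $E(k,N)$.*

*(b) Let $\varepsilon\le10^{-4}$, $A=e^{1/(2048\varepsilon)}$, $k\ge3$ and $N\ge1$. Then $E(k,N-1)$ and $E(k-1,\lfloor N/A\rfloor)$ together imply $E(k,N)$.*

Part (a) iterates the obstruction behind the impossibility result of [8]: a distant follower cannot respond in time to a local split. Part (b) uses an exponential drift estimate of the kind in [17].

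*Proof.* In both parts it suffices to escape in bounded time, since the strategy can then be rescaled.

(a) Split into two groups and move them to distance $2$. One of the two open unit discs around them contains at most $N/2$ followers. Localize at its center.

(b) Split into a *front* group and a *rear* group at distance $1$, and play $n=\lceil5/(4\varepsilon)\rceil$ rounds. At the start of each round, use coordinates in which the front is at $(0,0)$ and the rear is at $(-1,0)$. Write the position of a follower as $y=(-\ell,b)$, and call $\ell$ its *lag*.

**Abandoning a follower.** Suppose that some follower has $|b|>2\sqrt\varepsilon$ at the start of a round, say $b>0$. Both groups then go to $(-\frac12,-Q)$, where $Q=1/(2\sqrt\varepsilon)$. This takes time at most $Q+1/(8Q)$. On their arrival, the distance of that follower from them is at least
$$b+Q-(1+\varepsilon)\Bigl(Q+\frac1{8Q}\Bigr)\ge b-\varepsilon Q-\frac1{4Q}\ge\sqrt\varepsilon.$$

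If instead some follower has $\ell<-1$, the front returns to the rear in one unit of time. That follower is then at distance at least $2-s\ge\sqrt\varepsilon$.

In either case all leaders are at one point, and localization with $E(k,N-1)$ finishes the proof. We may therefore assume that, at the start of every round, every follower satisfies
$$|b|\le2\sqrt\varepsilon,\qquad \ell\ge-1.\tag{8}$$

**One round.** Let $\vartheta\in(0,\pi/2)$ satisfy $\cos\vartheta=1-8\varepsilon$, so that $\sin\vartheta\le4\sqrt\varepsilon$. Put $n_\pm=(\cos\vartheta,\pm\sin\vartheta)$.

During the first unit of time, the two halves of the front move to $n_+$ and $n_-$, and the rear moves to the origin. The leaders then observe the followers and choose a sign $\sigma$. During the second unit, the chosen half moves to $2n_\sigma$ and becomes the new front. The other half and the rear meet at $n_\sigma$ and become the new rear. This is possible because $2\sin\vartheta\le1$. At most three points are occupied at any time.

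Let $u$ be the displacement of a follower during the first unit, so $\|u\|\le s$. Whatever the follower does next, its new lag is at least
$$2-\langle y+u,n_\sigma\rangle-s=\ell+X_\sigma,$$
where
$$X_\pm=1-\varepsilon-8\varepsilon\ell\mp b\sin\vartheta-\langle u,n_\pm\rangle.$$
By (8), and because $(n_++n_-)/2$ has norm $1-8\varepsilon$,
$$X_\pm\ge-(10+8\ell)\varepsilon,\qquad \tfrac12(X_++X_-)\ge(6-8\ell)\varepsilon.\tag{9}$$

**The potential.** Put $\kappa=1/128$, and let $\Phi$ be the sum of $e^{-\kappa\ell/\varepsilon}$ over the followers.

If $\ell\le\frac12$, then (9) shows that the two numbers $X_\pm/\varepsilon$ are at least $-14$ and have sum at least $4$. Monotonicity and convexity give
$$\tfrac12\sum_\pm e^{-\kappa X_\pm/\varepsilon}\le\tfrac12\bigl(e^{14\kappa}+e^{-18\kappa}\bigr)=e^{-2\kappa}\cosh(16\kappa)\le e^{-2\kappa+128\kappa^2}=e^{-\kappa}.$$
If $\ell>\frac12$, then $\ell+X_\pm\ge\frac12-14\varepsilon\ge\frac14$.

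The leaders choose the sign that minimizes the sum of $e^{-\kappa(\ell+X_\sigma)/\varepsilon}$ over the followers. The next potential then satisfies
$$\Phi'\le e^{-\kappa}\Phi+Ne^{-\kappa/(4\varepsilon)}.$$
Initially $\Phi\le Ne^{\kappa/\varepsilon}$, by (8). After $n$ rounds,
$$\Phi\le\Bigl(1+\frac1{1-e^{-\kappa}}\Bigr)Ne^{-\kappa/(4\varepsilon)}\le130\,Ne^{-\kappa/(4\varepsilon)}.$$

A follower within distance $\frac18$ of the front contributes at least $e^{-\kappa/(8\varepsilon)}$. The number of such followers is therefore at most
$$130\,Ne^{-1/(1024\varepsilon)}\le N/A,$$
where we used $\varepsilon\le10^{-4}$. Localize at the front with $E(k-1,\lfloor N/A\rfloor)$. Together with the rear, the leaders occupy at most $k$ points.

The front is halved at most $n+1$ times before localization, so finitely many leaders suffice. The duration and the escape distance are bounded independently of the followers' motion. ∎

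**Theorem 2.** *Let $d\ge2$ and $k\ge3$, and let Assumption 2 hold. Suppose that, for every number of leaders, some causal controller with $N$ followers of speed $s$ is safe for all $k$-satisfiable open-water missions. Then $s>1$ and*
$$N\ge\exp\Bigl(10^{-5}\,\frac{ks}{s-1}\Bigr).$$

*Proof.* First let $s=1+\varepsilon>1$. We claim that $E(k,N)$ fails.

Otherwise, let the leaders use its strategy in a plane of $\mathbb R^d$, against the orthogonal projections of the followers, on a time scale $T>r/\delta$. They stop afterwards. The controller is causal and the leaders make finitely many decisions, so this defines a mission. The mission is $k$-satisfiable. Yet some leader gets farther than $r$ from every follower, and then $h_g<0$.

By Lemma 6(a) and induction, $E(k,N)$ holds for $N<2^{k-1}$. Hence $N\ge2^{k-1}$. This proves the bound when $\varepsilon>10^{-4}$, because then $s/(s-1)\le10001$.

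For $\varepsilon\le10^{-4}$, apply Lemma 6(b), by induction on $k$ and then on $N$, starting from $E(2,0)$ and $E(k,0)$. It follows that $E(k,N)$ holds for $N<A^{k-2}$. Hence
$$N\ge e^{(k-2)/(2048\varepsilon)}\ge e^{k/(6144\varepsilon)},$$
which again proves the bound.

A controller with $s\le1$ respects every speed limit $s'>1$. Applying the bound with $s'\downarrow1$ gives a contradiction. ∎

**Corollary 1.** *Fix $d\ge2$, $r$, $\mu$ and $\Omega$, and let Assumption 2 hold. For $k\ge3$, we have $N^*(k,s)=\infty$ if $s\le1$. For $s>1$,*
$$\log N^*(k,s)=\Theta\Bigl(\frac{ks}{s-1}\Bigr),$$
*with constants independent of $k$ and $s$.*

*Proof.* Combine Theorems 1 and 2. The term $\log\nu$ is absorbed because $ks/(s-1)\ge3$. ∎

**Remark 1.** The strategy from Lemma 6(a) needs only $M=2^{k-1}$ leaders. At any finite speed, as many followers as leaders can thus be necessary, although $1+\log_2M$ suffice at each instant.

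## V. Application to a Marine MAS

### A. Assumption Satisfaction

The simulated sensor of [1] has a range of $[0.5,8]$ m and a conical FOV of half-angle $15^\circ$. Assumption 1 holds with $r=8$ m.

Identify an attitude with the direction of the sensor axis, and measure attitudes by $4$ m times the angle between their axes. Consider a pose $4$ m from a leader and pointing at it. A perturbation of size $\mu=0.5$ m changes the bearing by at most $\arcsin(1/8)$ and the axis by at most $1/8$ rad. These angles sum to less than $15^\circ$, and the distance stays in $[3.5,4.5]$ m. Hence Assumption 2 holds.

Velocities in [1] are limited by a box. In three dimensions, a box of half-width $\bar u$ lies between the balls of radii $\bar u$ and $\sqrt3\,\bar u$. For leaders of speed $v_L$, Theorem 1 applies with $s=\bar u/v_L$ when this exceeds one. Theorem 2 applies with $s=\sqrt3\,\bar u/v_L$.

### B. Discussion

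Theorem 2 remains valid when the followers also face inertia, underactuation, collision avoidance or mutual occlusion, since these only restrict them. Theorem 1 does not cover these effects, and it assumes that the leaders' positions are known centrally.

Both theorems concern guarantees that are uniform in the number of leaders and the size of the area. The missions in Lemma 6(b) use very many leaders and a very wide range of length scales, so a fixed small area may admit a much smaller team. The constants are not optimized, and the controller serves as an existence proof.

## VI. Conclusion

For point agents with velocity-controlled followers, we determined when instantaneous satisfiability of the composed tracking constraint (1) can be turned into a safety guarantee against uncontrolled leaders. For $d\ge2$ and $k\ge3$, a team independent of the number of leaders and of the area exists exactly when the followers are strictly faster. For a fixed dimension and sensor, its least size is $\exp\Theta(ks/(s-1))$. It remains open to find the dependence on the size of a bounded area, and to extend the upper bound to followers with inertia and bodies of positive size.

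## References

[1] Y. Yang, C. Manzie, and Y. Pu, "A control barrier function composition approach for multi-agent systems in marine applications," arXiv:2403.14369, 2024.

[2] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Systems Letters*, vol. 1, no. 2, pp. 310–315, 2017.

[3] T. G. Molnar and A. D. Ames, "Composing control barrier functions for complex safety specifications," *IEEE Control Systems Letters*, vol. 7, pp. 3615–3620, 2023.

[4] P. Ong, H. Lee, T. G. Molnar, D. Panagou, and A. D. Ames, "Combinatorial control barrier functions: Nested Boolean and p-choose-r compositions of safety constraints," 2025.

[5] G. Mitsos, S. Haesaert, and S. Liu, "Control barrier functions for counting tasks in multi-agent systems," arXiv:2611.13067, 2026.

[6] S. Bespamyatnikh, B. Bhattacharya, D. Kirkpatrick, and M. Segal, "Mobile facility location," in *Proc. DIAL-M*, 2000.

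[7] S. Durocher and D. Kirkpatrick, "Bounded-velocity approximation of mobile Euclidean 2-centres," *International Journal of Computational Geometry & Applications*, vol. 18, 2008.

[8] S. Durocher, *Geometric Facility Location under Continuous Motion*, Ph.D. thesis, University of British Columbia, 2006.

[9] I. van der Hoog, M. van Kreveld, W. Meulemans, K. Verbeek, and J. Wulms, "Topological stability of kinetic k-centers," arXiv:1810.00794, 2018.

[10] T. K. Dey, A. Rossi, and A. Sidiropoulos, "Temporal clustering," arXiv:1704.05964, 2017.

[11] S. Deng, J. Li, and Y. Rabani, "Approximation algorithms for clustering with dynamic points," arXiv:2006.14403, 2020.

[12] C. Coester and A. Tudose, "Chasing small sets optimally against adaptive adversaries," arXiv:2605.10927, 2026.

[13] M. Š. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, no. 3, pp. 295–317, 1967.

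[14] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *Proc. IEEE Conference on Decision and Control*, 2021.

[15] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM Journal on Control and Optimization*, vol. 48, no. 3, pp. 1701–1721, 2009.

[16] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, pp. 293–306, 1985.

[17] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, no. 3, pp. 502–525, 1982.
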